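\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}
\usepackage{latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bb}{{\bf b}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\begin{center}
\textbf{{\Large Binary codes nearly attain the best ternary \\[1mm] $d_1$-distance at low rates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
In \cite{BGR}, Bitouz\'e, Graell i Amat and Rosnes studied a ternary channel, modelled on memory cells with three levels, on which the two outer symbols are never confused. Error correction on this channel is governed by the $d_1$-distance defined below. They found that the middle symbol is not needed to achieve capacity once the channel is noisy enough. In \cite{Tol}, Tolhuizen noticed a similar effect for codes: the best of his Gilbert-Varshamov (GV) bounds uses the middle symbol less and less as the distance grows. Later work gave GV bounds for larger alphabets \cite{GDKK}, and treated a fixed number of errors in the setting of DNA storage \cite{DEY,YLLG}.

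Here we ask whether this effect is a property of the optimal codes themselves, or only of the lower bounds. The optimal rates are unknown for both alphabets, and for large distances the known upper and lower bounds differ by an unbounded factor. We therefore proceed by converting an arbitrary ternary code into a binary one.

Let $Q=\{-1,0,1\}$. For real vectors $\x$ and $\y$ of length $n$, we write
\[ d_1(\x,\y)=\sum_{i=1}^n|x_i-y_i| \quad\mbox{and}\quad \langle\x,\y\rangle=\sum_{i=1}^n x_iy_i . \]
Distances are $d_1$-distances unless stated otherwise. A word is called binary if it lies in $\{-1,1\}^n$; for binary words, $d_1$ is twice the Hamming distance. Let $T(n,d)$ be the largest size of a code in $Q^n$ with minimum distance at least $d$, and $A_2(n,d)$ the largest size of a binary code of length $n$ with minimum Hamming distance at least $d$. The optimal ternary and binary rates at relative $d_1$-distance $\delta$ are
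\[ \tau(\delta)=\limsup_{n\to\infty}\frac1n\log_3T(n,\lceil\delta n\rceil),\qquad
   \beta(\delta)=\limsup_{n\to\infty}\frac1n\log_3A_2(n,\lceil\delta n/2\rceil). \]
Both are positive precisely for $\delta<1$. It was shown in \cite{Tol} that
\begin{equation}\label{old}
 \beta(\delta)\leq\tau(\delta)\leq 2\beta(\delta),
\end{equation}
and we know of no better comparison for $\delta$ close to 1.

We show that at least half of the words of any code in $[-1,1]^n$ with $e^{Rn}$ words and minimum distance $d\leq n$ can be replaced by binary words of the same length, at mutual distance at least $d-13R^{2/3}n$ (Theorem~\ref{th:convert}). For small fixed $R$ and large $n$, this loss is small compared with $n-d$, which is at least of order $n\sqrt{R/\ln(1/R)}$. It follows that, as $\epsilon\downarrow0$,
\[ \beta(1-\epsilon)\leq\tau(1-\epsilon)\leq\beta\left(1-\epsilon-O\big(\epsilon^{4/3}\ln^{2/3}(1/\epsilon)\big)\right). \]
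In particular, the factor 2 in (\ref{old}) can be replaced by $1+o(1)$ as $\delta\uparrow1$ outside a set of density zero at 1. Also, the GV bound for $\tau$ is tight to leading order as $\delta\uparrow1$ if and only if the binary GV bound is. Finally, the order $R^{2/3}n$ is best possible, for small fixed $R$, among conversions that limit the loss for every pair of retained words (Theorem~\ref{th:sharp}).

Two standard tools are used in the conversion. One is independent random rounding \cite{RT}, which Alon \cite[Sec.~6]{Alon} has used to compare $\ell_1$-balls with Hamming balls. The other is rounding by a random hyperplane \cite{GW}. The new step is to apply the second tool to the zero patterns of the words, so that words with many zeros gain more distance than the first tool can destroy.

\section{Bounds from independent rounding}\label{sec:light}
For $\x,\y\in[-1,1]^n$, we define
\[ K(\x,\y)=\sum_{i=1}^n\big(1+\min(x_i,y_i)\big)\big(1-\max(x_i,y_i)\big),\qquad
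   v(\x)=\sum_{i=1}^n(1-x_i^2). \]
Then $K(\x,\y)\geq0$ and $K(\x,\x)=v(\x)$. For ternary words, $v(\x)$ counts the zeros of $\x$, and $K(\x,\y)$ counts the common zeros of $\x$ and $\y$. Since $(1+a)(1-b)=1-(b-a)-ab$, we have
\begin{equation}\label{identity}
 d_1(\x,\y)=n-\langle\x,\y\rangle-K(\x,\y).
\end{equation}

In this section and the next, $L$ is a number with $0<L\leq n$, and $C\subset[-1,1]^n$ has at most $e^L$ words. We put
\begin{equation}\label{params}
 v_0=16\,n^{2/3}L^{1/3},\qquad \Delta=13\,n^{1/3}L^{2/3},\qquad D=n+3\sqrt{nL}.
\end{equation}
A word $\x\in C$ is {\em light} if $v(\x)\leq v_0$, and {\em heavy} otherwise.

We use Bernstein's inequality \cite[Thm.~2.10]{BLM} in the following form. If $S$ is a sum of independent variables with values in $\{-1,1\}$, and the variance of $S$ is at most $\sigma^2$, then
\begin{equation}\label{bernstein}
 \Pr\left(S>\E S+2\sigma\sqrt L+\tfrac43L\right)\leq e^{-2L}.
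\end{equation}
As $C$ has fewer than $\frac12e^{2L}$ unordered pairs of distinct words, we can avoid one such event for every pair simultaneously.

\begin{prop}\label{prop:light}
The light words can be mapped to binary words $\phi(\x)$ in such a way that $d_1(\phi(\x),\phi(\y))\geq d_1(\x,\y)-\Delta$ for all light $\x$ and $\y$.
\end{prop}
{\bf Proof.}
For $\x\in C$ and $1\leq i\leq n$, let $r_i(\x)\in\{-1,1\}$ be a random sign with mean $x_i$, all these signs being independent. Put $\phi(\x)_i=r_i(\x)$. For distinct light words $\x$ and $\y$, let $S=\langle\phi(\x),\phi(\y)\rangle=n-d_1(\phi(\x),\phi(\y))$. By (\ref{identity}), $\E S=\langle\x,\y\rangle\leq n-d_1(\x,\y)$. The variance of $S$ is
\[ \sum_{i=1}^n(1-x_i^2y_i^2)\leq v(\x)+v(\y)\leq2v_0 . \]
The claim follows from (\ref{bernstein}), because $L\leq n$ gives
$2\sqrt{2v_0L}+\frac43L\leq(8\sqrt2+\frac43)n^{1/3}L^{2/3}\leq\Delta$. $\;\;\;\Box$

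\section{Bounds for words with many zeros}\label{sec:heavy}
For heavy words, the above argument may lose a multiple of $\sqrt{nL}$. On the other hand, heavy words have many common zeros on average; this appears in the proof of the Plotkin bound in \cite{Tol}. Rounding turns common zeros into extra distance, but a pair at minimum distance need not have any. We will spread the average gain over all pairs, by means of the following proposition.

\begin{prop}\label{prop:psd}
The matrix with entries $K(\x,\y)-v(\x)v(\y)/(2n)$, where $\x,\y\in C$, is positive semidefinite.
\end{prop}
{\bf Proof.}
Let $U$ be uniform on $[-1,1]$, and put $f_a=\sgn(a-U)-a$ for $a\in[-1,1]$. Direct integration gives
\[ \E f_af_b=1-|a-b|-ab,\qquad \E\,Uf_a=-\tfrac12(1-a^2),\qquad \E\,U^2=\tfrac13 . \]
Given real numbers $c_\x$, let $F_i=\sum_\x c_\x f_{x_i}$. By the Cauchy-Schwarz inequality,
\[ \Big(\sum_\x c_\x v(\x)\Big)^2=4\Big(\sum_{i=1}^n\E\,UF_i\Big)^2
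   \leq\frac{4n}{3}\sum_{i=1}^n\E F_i^2=\frac{4n}3\sum_{\x,\y}c_\x c_\y K(\x,\y). \]
As $4n/3\leq2n$, we are done. $\;\;\;\Box$

\begin{prop}\label{prop:heavy}
The heavy words can be mapped to binary words $\phi(\x)$ in such a way that $d_1(\phi(\x),\phi(\y))\geq\min\{d_1(\x,\y),D\}+\Delta$ for all distinct heavy $\x$ and $\y$.
\end{prop}
{\bf Proof.}
For a heavy word $\x$, we define
\[ s(\x)=v(\x)\left(1-\frac{v(\x)}{2n}\right)\quad\mbox{and}\quad p(\x)=\frac{2s(\x)}{3n}. \]
Both are increasing functions of $v(\x)\in(0,n]$, and $0<p(\x)\leq\frac13$. The numbers $s(\x)$ are diagonal entries of the matrix in Proposition~\ref{prop:psd}. Hence there are unit vectors ${\bf u}_\x$ in some Euclidean space such that
\[ \langle{\bf u}_\x,{\bf u}_\y\rangle=\frac{K(\x,\y)-v(\x)v(\y)/(2n)}{\sqrt{s(\x)s(\y)}} . \]
For each position $i$, we choose a uniform $U_i\in[0,1]$, a standard Gaussian vector ${\bf g}_i$ in this space, and signs $r_i(\x)$ as in Proposition~\ref{prop:light}, all independently. We set
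\[ \phi(\x)_i=\left\{\begin{array}{ll}\sgn\langle{\bf g}_i,{\bf u}_\x\rangle&\mbox{ if }U_i\leq p(\x),\\ r_i(\x)&\mbox{ otherwise.}\end{array}\right. \]

Fix distinct heavy words $\x$ and $\y$, with $v=v(\x)\leq V=v(\y)$. Write $\rho=\langle{\bf u}_\x,{\bf u}_\y\rangle$, $\xi_i=\phi(\x)_i\phi(\y)_i$, and $S=\sum_i\xi_i$. The variables $\xi_i$ are independent. A random hyperplane through the origin separates ${\bf u}_\x$ and ${\bf u}_\y$ with probability $\frac1\pi\arccos\rho$, see \cite{GW}. So the conditional mean of $\xi_i$ given $U_i$ is $\frac2\pi\arcsin\rho$ if $U_i\leq p(\x)$, it is $0$ if $p(\x)<U_i\leq p(\y)$, and it is $x_iy_i$ if $U_i>p(\y)$. Now $\frac2\pi\arcsin\rho=\theta\rho$ for some $\theta\in[\frac2\pi,1]$. With $\gamma=\frac23\theta\sqrt{s(\x)/s(\y)}$, we obtain from (\ref{identity}) that
\begin{align*}
 \E S&=np(\x)\theta\rho+(1-p(\y))\langle\x,\y\rangle\\
     &=(1-p(\y))(n-d_1(\x,\y))-(1-p(\y)-\gamma)K(\x,\y)-\frac{\gamma vV}{2n}.
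\end{align*}
We estimate these three terms. Let $d'=\min\{d_1(\x,\y),D\}$. As $p(\y)\leq2V/(3n)$ and $V\leq n$, the first term is at most
\[ (1-p(\y))(n-d')\leq n-d'+3p(\y)\sqrt{nL}\leq n-d'+2\sqrt{VL}. \]
The second term is at most zero, since $\gamma\leq\frac23\leq1-p(\y)$. For the third, we use $s(\x)/s(\y)\geq v/V$ and $v^{3/2}>64n\sqrt L$ to get
\[ \frac{\gamma vV}{2n}\geq\frac{2}{3\pi}\cdot\frac{v^{3/2}V^{1/2}}{n}\geq13\sqrt{VL}. \]
Hence $\E S\leq n-d'-11\sqrt{VL}$.

The variance of $\xi_i$ is at most $\E(\xi_i-x_iy_i)^2\leq4p(\y)+1-x_i^2y_i^2$, so that of $S$ is at most $\frac83V+v+V\leq5V$. As $L\leq v_0<V$, we have $2\sqrt{5VL}+\frac43L\leq6\sqrt{VL}$. By (\ref{bernstein}), there is an outcome in which every pair satisfies
\[ d_1(\phi(\x),\phi(\y))=n-S\geq d'+5\sqrt{VL}\geq d'+20\,n^{1/3}L^{2/3}\geq d'+\Delta.\;\;\;\Box \]

If $L>n$, there are no heavy words and $\Delta>2n$, so both Proposition~\ref{prop:light} and Proposition~\ref{prop:heavy} hold trivially. We have thus proved our main result.

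\begin{theo}\label{th:convert}
Let $L>0$, let $C\subset[-1,1]^n$ have at most $e^L$ words, and let $v_0$, $\Delta$ and $D$ be given by (\ref{params}). There is a mapping $\phi:C\to\{-1,1\}^n$ such that, for all distinct $\x,\y\in C$,
\[ d_1(\phi(\x),\phi(\y))\geq\left\{\begin{array}{ll}
 d_1(\x,\y)-\Delta&\mbox{ if }v(\x),v(\y)\leq v_0,\\
 \min\{d_1(\x,\y),D\}+\Delta&\mbox{ if }v(\x),v(\y)>v_0.\end{array}\right. \]
\end{theo}
One of the two classes contains at least half of the words. By counting the classes separately, we get an upper bound that complements the inequality $T(n,d)\geq A_2(n,\lceil d/2\rceil)$.

\begin{cor}\label{cor:finite}
Let $d\leq n$, $L\geq\ln T(n,d)$ and $\Delta=13\,n^{1/3}L^{2/3}$. If $\Delta<d$, then
\[ T(n,d)\leq A_2\left(n,\left\lceil\frac{d-\Delta}2\right\rceil\right)+A_2\left(n,\left\lceil\frac{d+\Delta}2\right\rceil\right). \]
\end{cor}

\section{A lower bound on the loss}
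Suppose that $C$ has at most $e^{Rn}$ words, and that no distance in $C$ exceeds $n+3n\sqrt R$. By Theorem~\ref{th:convert}, half of $C$ can be made binary while no distance drops by more than $13R^{2/3}n$. The next theorem, proved in Appendix~A, shows that this is optimal up to the constant for small fixed $R$. The mapping $\phi$ in it is arbitrary; it need not act position by position.

\begin{theo}\label{th:sharp}
For each $R$ with $0<R\leq10^{-5}$, there is a $\kappa>0$ such that for all sufficiently large $n$, some code $C\subset Q^n$ with $\lfloor e^{Rn/2}\rfloor^2$ words has the following properties. All distances between distinct words of $C$ are within $3n\sqrt R$ of $n$. Moreover, for every $C'\subseteq C$ with $|C'|\geq e^{-\kappa n}|C|$ and every $\phi:C'\to\{-1,1\}^n$, there are $\x,\y\in C'$ with
\[ d_1(\phi(\x),\phi(\y))<d_1(\x,\y)-\frac{R^{2/3}n}{625}. \]
\end{theo}

\section{Asymptotic form of the bounds}
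Fix $\delta$ with $0<\delta<1$. As $\tau(\delta)>0$ and $\ln3<1.1$, the number $L=1.1\,\tau(\delta)n$ satisfies $L\geq\ln T(n,\lceil\delta n\rceil)$ for all large $n$. For this choice,
\begin{equation}\label{choice}
 \Delta<14\,\tau(\delta)^{2/3}n\quad\mbox{and}\quad v_0<17\,\tau(\delta)^{1/3}n .
\end{equation}
The right hand side in Corollary~\ref{cor:finite} is at most twice its first term. Taking logarithms gives the following theorem.

\begin{theo}\label{th:rate}
If $0<\delta<1$ and $14\,\tau(\delta)^{2/3}<\delta$, then
\[ \beta(\delta)\leq\tau(\delta)\leq\beta\left(\delta-14\,\tau(\delta)^{2/3}\right). \]
\end{theo}
The same proof applies if $Q$ is replaced by any alphabet between $\{-1,1\}$ and $[-1,1]$, with logarithms still to base 3.

To see what happens near $\delta=1$, we write $\tau_*(\epsilon)=\tau(1-\epsilon)$ and $\beta_*(\epsilon)=\beta(1-\epsilon)$. With $h_2$ the binary entropy function, the binary GV bound and the bound of McEliece, Rodemich, Rumsey and Welch \cite{MRRW} read
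\begin{equation}\label{classical}
 1-h_2\left(\frac{1-\epsilon}2\right)\leq\log_2(3)\,\beta_*(\epsilon)\leq h_2\left(\frac{1-\sqrt{1-\epsilon^2}}2\right).
\end{equation}
Together with (\ref{old}), they give positive constants $c_1,c_2$ such that, for small $\epsilon$,
\begin{equation}\label{crude}
 c_1\epsilon^2\leq\beta_*(\epsilon)\leq\tau_*(\epsilon)\leq c_2\epsilon^2\ln(1/\epsilon).
\end{equation}
So Theorem~\ref{th:rate} applies for all small $\epsilon$, and with $c_3=14c_2^{2/3}$ it yields
\begin{equation}\label{shift}
 \beta_*(\epsilon)\leq\tau_*(\epsilon)\leq\beta_*\big(\epsilon(1+\eta(\epsilon))\big),\quad\mbox{where }\eta(\epsilon)=c_3\,\epsilon^{1/3}\ln^{2/3}(1/\epsilon).
\end{equation}

\begin{cor}\label{cor:ratio}
(a) Let $g$ be a positive function such that $g(\epsilon')/g(\epsilon)\to1$ whenever $\epsilon\downarrow0$ and $\epsilon'/\epsilon\to1$, for instance $g(\epsilon)=\epsilon^2\ln^a(1/\epsilon)$ with $a$ fixed. As $\epsilon\downarrow0$, the functions $\tau_*/g$ and $\beta_*/g$ have the same lower limit and the same upper limit.\\
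(b) As $u\downarrow0$, we have
\[ \frac1u\int_0^u\frac{\tau_*(\epsilon)}{\beta_*(\epsilon)}\,d\epsilon=1+O\big(u^{1/3}\ln(1/u)\big), \]
and $\tau_*(\epsilon)\leq(1+\epsilon^{1/4})\beta_*(\epsilon)$ for all $\epsilon\in(0,u)$ outside a set of measure $o(u)$.
\end{cor}
{\bf Proof.}
Near 0, the function $\epsilon'=\epsilon(1+\eta(\epsilon))$ is continuous and increasing, and $\epsilon'/\epsilon\to1$. So $\beta_*(\epsilon')/g(\epsilon)$ has the same lower and upper limits as $\beta_*/g$, and (a) follows from (\ref{shift}). Part (b) is proved in Appendix~B. $\;\;\;\Box$
\\ \\
The gain in Proposition~\ref{prop:heavy} also shows that low-rate codes attaining $\tau(\delta)$ are themselves almost binary.

\begin{cor}\label{cor:zeros}
For each $\delta\in(0,1)$ there is a $c>0$ such that, for all large $n$, every code in $Q^n$ with minimum distance at least $\delta n$ has at most $3^{(\tau(\delta)-c)n}$ words with more than $17\,\tau(\delta)^{1/3}n$ zeros.
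\end{cor}
{\bf Proof.}
Take $L=1.1\,\tau(\delta)n$. By (\ref{choice}), the words in question are heavy. We may assume that $v_0<n$, and then the constant $t=\Delta/(2n)$ lies in $(0,1)$. Theorem~\ref{th:convert} maps the heavy words to binary words at mutual Hamming distance at least $\delta n/2+tn$. Deleting $\lfloor tn\rfloor$ positions leaves a code of length $n'=n-\lfloor tn\rfloor$ and Hamming distance at least $\delta n'/2$. Its size is at most $3^{((1-t)\beta(\delta)+o(1))n}$, so $c=t\tau(\delta)/2$ will do. $\;\;\;\Box$

\section{Comparison with the Gilbert-Varshamov bounds}
We first recall how the GV argument with biased symbols, as in \cite{Tol,GDKK}, behaves near $\delta=1$. Let $z=e^{-\epsilon}$, and give the symbols $-1,0,1$ probabilities proportional to $1,1-z,1$. For a random symbol $b$ and each $a\in Q$, we have $\E z^{|a-b|}=(1+z)/(3-z)$. So two independent random words are at distance less than $(1-\epsilon)n$ with probability at most $P=\big(z^{\epsilon-1}(1+z)/(3-z)\big)^n$. Choosing $\lfloor1/P\rfloor$ words and deleting one word from each close pair, we find that
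\begin{equation}\label{gv}
 \ln(3)\,\tau_*(\epsilon)\geq\ln\frac{3-z}{1+z}-\epsilon(1-\epsilon)=\frac{\epsilon^2}2+\frac{\epsilon^3}4+O(\epsilon^4).
\end{equation}
The binary GV bound in (\ref{classical}) gives $\ln(3)\,\beta_*(\epsilon)\geq\epsilon^2/2+O(\epsilon^4)$.

By Corollary~\ref{cor:ratio}(a), the leading term $\epsilon^2/2$ is the true one for ternary codes if and only if it is the true one for binary codes. The second term in (\ref{gv}) limits possible improvements. If the binary GV bound is exact for small $\epsilon$, then $\tau_*(\epsilon)$ has order $\epsilon^2$, and $\tau_*(\epsilon)\leq\beta_*(\epsilon+t)$ requires $t\geq(\frac14-o(1))\epsilon^2$. So Theorem~\ref{th:rate} with an exponent larger than 1 in place of $2/3$ would imply that binary codes beat the asymptotic GV bound, and so would the equality $\tau=\beta$ near $\delta=1$.

We do not know whether $2/3$ can be raised to 1 in Theorem~\ref{th:rate}. Theorem~\ref{th:sharp} does not exclude this, as it concerns all distances and not only the smallest one. Nor do we know whether the exceptional set in Corollary~\ref{cor:ratio}(b) can be removed.

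\section*{Appendix A: Proof of Theorem~\ref{th:sharp}}
The proof is a counting argument, in the spirit of the lower bound for dimension reduction in \cite{LN}. There are more ternary words with a few zeros than there are binary words. A binary word must therefore be able to serve as the image of many ternary words, and this pushes it too far away from the other images.

Put
\[ \zeta=R^{1/3}/25,\qquad m=\lfloor e^{Rn/2}\rfloor,\qquad k=\lfloor Rn/2\rfloor,\qquad \ell=\lfloor\zeta/R\rfloor . \]
Then $\zeta<10^{-3}$, $\ell\geq\zeta/(2R)\geq1$, and $k\ell\leq\zeta n/2$. Throughout, $n$ is large in terms of $R$. A {\em random word} has independent entries, equal to 0 with probability $\zeta$, and to each of $-1$ and $1$ with probability $(1-\zeta)/2$. Let
\[ W=\{\x\in Q^n\mid\tfrac34\zeta n\leq v(\x)\leq2\zeta n\}. \]
We call a subset of $W$ {\em large} if it has more than $(4e/\zeta)^{\zeta n/2}$ elements. For non-empty $A\subseteq Q^n$, we put $f_A(\y)=\max_{\x\in A}d_1(\x,\y)$, and write $\E f_A$ for its mean at a random word $\y$. By (\ref{identity}),
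\begin{equation}\label{single}
 \E f_{\{\x\}}=n-\zeta v(\x)\geq n-2\zeta^2n\quad\mbox{for }\x\in W.
\end{equation}

\begin{prop}\label{prop:shatter}
Every large set $P\subseteq W$ has a non-empty subset $A$ with $|A|\leq2^k$ and $\E f_A\geq n+8\zeta^2n$.
\end{prop}
{\bf Proof.}
The Sauer-Shelah lemma \cite{Sauer,Shelah} says that for a set of more than $\sum_{i\leq j}\binom Ni$ binary strings of length $N$, there are more than $j$ positions on which all patterns occur. The sum is at most $(eN/j)^j$ for $0<j\leq N$. We represent $\x\in P$ by the $N=2n$ signs $\sgn(x_i\pm\frac12)$, and take $j=\zeta n/2$. The two signs belonging to one index $i$ show only three patterns. So we obtain a set $I$ of $k\ell$ distinct indices, and thresholds $t_i\in\{-\frac12,\frac12\}$, such that $(\sgn(x_i-t_i))_{i\in I}$ takes all possible values on $P$.

Split $I$ into blocks $I_1,\ldots,I_k$ of size $\ell$. For each $\sigma\in\{-1,1\}^k$, choose $\x^\sigma\in P$ such that
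\[ \sigma_j(x^\sigma_i-t_i)\leq-\tfrac12\quad\mbox{for all $j$ and all }i\in I_j , \]
and let $A$ be the set of these words. For a random word $\y$, let $S_j=\sum_{i\in I_j}y_i$, and let $\sigma_j$ be the sign of $S_j$, decided by a fair coin if $S_j=0$. By symmetry, $\sigma$ is uniform and independent of the zero pattern of $\y$. Furthermore, $\E(y_i\mid\sigma)$ equals $\sigma_j\E|S_1|/\ell$ if $i\in I_j$, and 0 if $i\notin I$. Hence
\[ \E\langle\x^\sigma,\y\rangle\leq-\frac k2\,\E|S_1|\quad\mbox{and}\quad\E K(\x^\sigma,\y)\leq2\zeta^2n . \]
As $\E S_1^2=(1-\zeta)\ell$ and $\E S_1^4\leq3\ell^2$, H\"older's inequality gives $\E|S_1|\geq(\E S_1^2)^{3/2}(\E S_1^4)^{-1/2}\geq\frac12\sqrt\ell$. Finally,
\[ \tfrac14k\sqrt\ell\geq\tfrac1{12}n\sqrt{\zeta R}=\tfrac{125}{12}\zeta^2n\geq10\zeta^2n, \]
and so (\ref{identity}) yields $\E f_A\geq\E d_1(\x^\sigma,\y)\geq n+8\zeta^2n$. $\;\;\;\Box$
\\ \\
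For $Y\subseteq Q^n$, a mapping $\psi:Y\to\{-1,1\}^n$, and a binary word $\bb$, we define
\[ P_\bb=\{\x\in W\mid d_1(\x,\y)\leq d_1(\bb,\psi(\y))+\zeta^2n\mbox{ for all }\y\in Y\}. \]
Let $B(Y,\psi)$ be the union of $Q^n\setminus W$ and of all sets $P_\bb$ that are not large. A random word equals a given element of $W$ with probability at most $2^{-n}(2\zeta)^{3\zeta n/4}$. So it lies in $B(Y,\psi)\cap W$ with probability at most
\[ (4e/\zeta)^{\zeta n/2}(2\zeta)^{3\zeta n/4}=(128e^2\zeta)^{\zeta n/4}, \]
which is exponentially small because $128e^2<10^3$.

We also need the bounded differences inequality \cite[Thm.~6.2]{BLM}. If a function of $n$ independent variables changes by at most 2 when one variable changes, then it deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/(2n)}$. This applies to $v$ and to every $f_A$. Hence there is a $\kappa$ with $0<\kappa\leq R/100$, depending only on $R$, such that for all $A$, $Y$ and $\psi$, each of the two events
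\[ \y\in B(Y,\psi)\qquad\mbox{and}\qquad\big(\y\notin W\mbox{ or }f_A(\y)<\E f_A-\zeta^2n\big) \]
has probability at most $e^{-4\kappa n}$. Put $\lambda=e^{-2\kappa n}$. The probability that such an event holds for more than $\lambda N$ out of at most $N$ independent random words is at most $(e\cdot e^{-4\kappa n}/\lambda)^{\lambda N}\leq e^{-\lambda N}$.

Let $C$ consist of $m^2$ independent random words, divided into $m$ groups of $m$ words. With probability tending to 1, the following statements hold.
\begin{itemize}
\item[(i)] Any two of the words have a distance within $3n\sqrt R$ of $n$. In particular, the words are distinct.
\item[(ii)] For every group $G$ and every non-empty $A\subseteq Q^n$ with $|A|\leq2^k$, all but at most $\lambda m$ words $\y\in G$ lie in $W$ and satisfy $f_A(\y)\geq\E f_A-\zeta^2n$.
\item[(iii)] For every group $G$, every $Y\subseteq G$ and every $\psi:Y\to\{-1,1\}^n$, at most $\lambda m^2$ words of the other groups lie in $B(Y,\psi)$.
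\end{itemize}
For (i), the mean distance is $(1-\zeta^2)n$, where $\zeta^2\leq\frac12\sqrt R$. So each of the at most $e^{2Rn}$ pairs fails with probability at most $2e^{-25Rn/8}$. Statement (ii) fails with probability at most $m3^{n2^k}e^{-\lambda m}$, and $2^k\leq e^{0.35Rn}$, whereas $\lambda m\geq e^{0.47Rn}$. For (iii), we condition on the words of $G$, and find a failure probability of at most $m(2^n+1)^me^{-\lambda m^2}$, which also tends to 0.

We fix a code $C$ satisfying (i), (ii) and (iii). Suppose that $C'\subseteq C$ has at least $e^{-\kappa n}m^2$ words, and that $\phi:C'\to\{-1,1\}^n$ decreases no distance by more than $\zeta^2n=R^{2/3}n/625$. Choose a group $G$ with $|G\cap C'|\geq e^{-\kappa n}m$. Let $Y=G\cap C'\cap W$, let $\psi$ be the restriction of $\phi$ to $Y$, and let $X=C'\setminus(G\cup B(Y,\psi))$. Then $X\subseteq W$, and by (ii) and (iii),
\begin{equation}\label{sizes}
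 |Y|\geq\tfrac12e^{-\kappa n}m\quad\mbox{and}\quad|X|\geq\tfrac12e^{-\kappa n}m^2 .
\end{equation}
For $Z,Z'\in\{X,Y\}$, let $\bar d(Z,Z')$ be the average of $d_1(\phi(\x),\phi(\y))$ over $(\x,\y)\in Z\times Z'$.

Let $\x\in X\cup Y$. By (\ref{single}) and (ii), all but a fraction $\lambda$ of the words $\y$ in each group satisfy $d_1(\x,\y)\geq n-3\zeta^2n$. By (\ref{sizes}), the exceptions form a fraction at most $2e^{-\kappa n}$ of $X$, and also of $Y$. So
\[ \bar d(X,X)\geq n-4\zeta^2n-o(1)\quad\mbox{and}\quad\bar d(Y,Y)\geq n-4\zeta^2n-o(1). \]
Next, let $\x\in X$. Our assumption on $\phi$ implies that $\x\in P_{\phi(\x)}$. As $\x\notin B(Y,\psi)$, the set $P_{\phi(\x)}$ is large, and it contains a set $A$ as in Proposition~\ref{prop:shatter}. By the definition of $P_{\phi(\x)}$ and by (ii), all but at most $\lambda m$ words $\y\in Y$ satisfy
\[ d_1(\phi(\x),\phi(\y))\geq f_A(\y)-\zeta^2n\geq n+6\zeta^2n . \]
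Hence $\bar d(X,Y)\geq n+6\zeta^2n-o(1)$, and therefore
\[ \bar d(X,X)+2\bar d(X,Y)+\bar d(Y,Y)\geq4n+4\zeta^2n-o(1). \]
On the other hand, let ${\bf a}$ be the sum of the average of $\phi$ over $X$ and the average of $\phi$ over $Y$. Since the images are binary, (\ref{identity}) shows that the left hand side equals $4n-\langle{\bf a},{\bf a}\rangle\leq4n$. This is a contradiction for large $n$. $\;\;\;\Box$

\section*{Appendix B: Averaging (\ref{shift}) over $\epsilon$}
Let $u$ be so small that (\ref{crude}) and (\ref{shift}) hold on $(0,2u]$, that $\eta$ is increasing on $(0,u]$, and that $h=\eta(u)\leq\ln2$. The function $F(s)=\log_2\beta_*(e^s)$ is non-decreasing. By (\ref{old}), the ratio $r=\tau_*(\epsilon)/\beta_*(\epsilon)$ lies in $[1,2]$, and so $0\leq r-1\leq\log_2r$. For $\epsilon=e^s\leq u$, inequality (\ref{shift}) gives $\log_2r\leq F(s+h)-F(s)$. Consequently,
\begin{align*}
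 \int_{u/2}^u\left(\frac{\tau_*(\epsilon)}{\beta_*(\epsilon)}-1\right)d\epsilon
 &\leq u\int_{\ln(u/2)}^{\ln u}\big(F(s+h)-F(s)\big)\,ds\\
 &=u\int_0^h\big(F(\ln u+s)-F(\ln(u/2)+s)\big)\,ds\\
 &\leq uh\log_2\frac{\beta_*(2u)}{\beta_*(u/2)} .
\end{align*}
By (\ref{crude}), the last logarithm is $O(\ln\ln(1/u))$, so the integral is $O(u^{4/3}\ln(1/u))$. By Markov's inequality, the set of $\epsilon\in(u/2,u]$ with $r>1+\epsilon^{1/4}$ has measure $O(u^{13/12}\ln(1/u))$. Summing these two estimates over $u,u/2,u/4,\ldots$ proves Corollary~\ref{cor:ratio}(b). $\;\;\;\Box$

\end{document}
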